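# CONTINUITY CLASSES OF CONSTRAINT MATRICES IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a family of matrices *admissible* if the optimal value of a standard-form linear program is continuous on the set of all solvable problems whose matrix lies in the family. It is shown that a family is admissible if and only if the rank and two labelled face lattices of the matrix are locally constant on it. In particular, the Haar condition of Meyer may be replaced by a necessary and sufficient condition involving simplicial and simple polytopes.

The least number of admissible families needed to cover a given set of matrices is then determined. For all $m\times n$ matrices, $m\le n$, it is $mn-\binom m2+1$. Near a matrix of full row rank it is at least one plus the rank of the linearized coplanarity conditions of the facets of the column cone. Near a generic matrix of any combinatorial type it is at most one plus the codimension of that type. Exact values are obtained for all 3-polytopes, for generic realizations of simple polytopes, and for transportation matrices.

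## 1. Introduction

The optimal value of a linear program can jump when the constraint matrix is perturbed, even if every problem involved has an optimal solution. Meyer [8] identified two kinds of information about the matrix that exclude such jumps for all right-hand sides and objectives: that it is fixed, and that it is a *Haar matrix*, meaning that all its maximal minors are non-zero. We ask what must be known about the matrix for this conclusion to hold, and into how many cases the matrices must be divided so that it holds in each.

We consider problems of the form

$$\mathrm{LP}(A,b,c)\qquad \text{minimize } cx\quad\text{subject to } Ax=b,\ x\ge 0,$$

where $A$ belongs to the space $\mathcal M$ of real $m\times n$ matrices and $1\le m\le n$. The primal and dual feasible sets are

$$F(A,b)=\{x\mid Ax=b,\ x\ge0\},\qquad G(A,c)=\{y\mid yA\le c\}.$$

Let $\Psi$ be the set of data for which both are non-empty, and let $\omega$ be the optimal value on $\Psi$. For $\mathcal A\subseteq\mathcal M$ put $\Psi(\mathcal A)=\{(A,b,c)\in\Psi\mid A\in\mathcal A\}$. We call $\mathcal A$ *admissible* if the restriction of $\omega$ to $\Psi(\mathcal A)$ is continuous. Singletons and the set of Haar matrices are admissible by [8, Theorems 1 and 10].

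Write $A_j$ for a column of $A$ and $A_J$ for a column submatrix. Two kinds of index sets will be important.

- A *face* of $A$ is a set $\{j\mid yA_j=0\}$, where $yA\ge0$. These sets correspond to the faces of the cone $\mathcal B(A)$ generated by the columns.
- A *dual face* of $A$ is a set $\{j\mid x_j>0\}$, where $Ax=0$ and $x\ge 0$. These sets correspond to the faces of the cone $F(A,0)$.

Sets of either kind are called *critical*. The *type* of $A$ consists of its rank, its list of faces and its list of dual faces. The type depends only on $\ker A$, and the matrices of each type form a semialgebraic set.

Section 2 shows that admissibility is equivalent to local constancy of the type. Section 3 derives the exact form of the Haar condition. Section 4 determines the number of admissible families needed to cover an arbitrary set of matrices. Section 5 relates the number needed near a single matrix to realization spaces of polytopes. The values obtained are collected in Section 6, and two lemmas are proved in the Appendix.

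## 2. Continuity relative to a family of matrices

We first observe that

$$\text{the type of }A\text{ determines }\operatorname{rank}A_J\text{ for every critical set }J. \tag{$*$}$$

This holds because face lattices are graded by dimension. For a face $J$, the number $\operatorname{rank}A-\operatorname{rank}A_J$ is the length of a longest chain of faces from $J$ to $\{1,\dots,n\}$. For a dual face $J$, the number $|J|-\operatorname{rank}A_J$ is the length of a longest chain of dual faces from $\emptyset$ to $J$.

As in [8], a set-valued mapping is lower semi-continuous (l.s.c.) at a point if each element of its value there can be approximated along every sequence of data converging to that point.

**Theorem 1:** Let $A^*\in\mathcal A\subseteq\mathcal M$. The following are equivalent.

1. $\omega$ is continuous relative to $\Psi(\mathcal A)$ at every point $(A^*,b,c)\in\Psi$.
2. $F$ and $G$ are l.s.c. relative to $\Psi(\mathcal A)$ at every such point.
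3. Every $A\in\mathcal A$ near $A^*$ has the type of $A^*$.
4. Every $A\in\mathcal A$ near $A^*$ satisfies $\operatorname{rank}A_J=\operatorname{rank}A^*_J$ for all critical sets $J$ of $A^*$.

**Proof:** The implication (3) ⇒ (4) is $(*)$. The implications (4) ⇒ (2) ⇒ (3) follow from Lemma 1 of the Appendix.

(2) ⇒ (1). Approximating a primal optimal solution by feasible points of the perturbed problems shows that $\omega$ is upper semi-continuous. Approximating a dual optimal solution shows that it is lower semi-continuous.

(1) ⇒ (2). Suppose that $F$ is not l.s.c. Then there are $(A^k,b^k)\to(A^*,b)$ with $A^k\in\mathcal A$, and a point $z\in F(A^*,b)$ at distance at least $\gamma>0$ from each of the non-empty sets $F(A^k,b^k)$. Separation gives unit row vectors $u^k$ with

$$u^kx\ge u^kz+\gamma\qquad\text{for all }x\in F(A^k,b^k).$$

Thus $(A^k,b^k,u^k)\in\Psi$, with value at least $u^kz+\gamma$. We may assume $u^k\to u$. If $(A^*,b,u)\in\Psi$, its value is at most $uz$, which contradicts (1).

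Otherwise $\mathrm{LP}(A^*,b,u)$ is unbounded, so some $w\ge0$ has $A^*w=0$ and $uw<0$. Choose $t_k\to+\infty$ so slowly that $t_k(A^k-A^*)\to0$, and consider the data

$$\big(A^k,\ t_k(A^k-A^*)w,\ u^k/t_k\big).$$

The point $t_kw$ is primal feasible. The dual is feasible because $G(A^k,u^k)\neq\emptyset$. These data converge to $(A^*,0,0)$, whose value is $0$, but their values are at most $u^kw\to uw<0$. This again contradicts (1).

The argument for $G$ is symmetric. The separating vectors $u^k$ are now right-hand sides. In the unbounded case one has $wA^*\le0$ and $wu>0$, and one uses the data $(A^k,\,u^k/t_k,\,t_kw(A^k-A^*))$. ▲

The sufficiency of constant rank for the implicit equations of a linear system, which is the step (4) ⇒ (2), is due to Dantzig, Folkman and Shapiro [2]. Sufficient conditions for continuity of $\omega$ are surveyed by Wets [12]; see also Martin [7] and Lahiri [5]. Robinson [11] characterized the stability of a single problem under unrestricted perturbations. Theorem 1 gives a necessary and sufficient condition, with no hypothesis on the family, and it expresses that condition combinatorially.

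## 3. The exact form of the Haar condition

When $A$ has rank $m$, a *facet* of $A$ is a face $J$ with $\operatorname{rank}A_J=m-1$.

**Theorem 2:** The function $\omega$ is continuous relative to $\Psi$ at every point $(A^*,b,c)\in\Psi$ if and only if one of the following holds.

(i) $A^*$ has rank $m$, some $y$ satisfies $yA^*>0$, and every facet of $A^*$ has exactly $m-1$ elements.

(ii) The system $A^*x=0$, $\sum_jx_j=1$, $x\ge0$ is solvable, and each solution has at least $m+1$ positive components.

**Proof:** For $\mathcal A=\mathcal M$, condition (4) says that $\operatorname{rank}A^*_J=\min(|J|,m)$ for every critical $J$.

Suppose that $\emptyset$ is the only dual face. By Gordan's theorem this means that $yA^*>0$ for some $y$. The condition then says that $A^*$ has rank $m$ and that each proper face has independent columns. Every proper face lies in a facet, so this is (i).

Suppose instead that there is a non-empty dual face. Each such $J$ has dependent columns, so the condition forces $\operatorname{rank}A^*_J=m$ and $|J|\ge m+1$. This is (ii).

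Conversely, assume (ii). A minimal non-empty dual face $J$ has rank $|J|-1\ge m$, so all non-empty dual faces have rank $m$. If $yA^*\ge0$, then $yA^*_J=0$ for such a $J$, and hence $y=0$. The only face is therefore $\{1,\dots,n\}$, and the condition holds. ▲

In case (i), scale the columns so that $yA^*_j=1$. The condition says that their convex hull is a simplicial polytope, and that each column is either an unrepeated vertex or a relative interior point. Degeneracies in the interior, all of which the Haar condition forbids, are harmless. In case (ii) the displayed system is a non-degenerate description of a simple polytope.

Theorem 2 is a close relative of results of Luo and Tseng [6], who characterized local boundedness of Hoffman's constant under arbitrary matrix perturbations.

The *vertex matrix* of a full-dimensional polytope in $\mathbb R^{m-1}$ has one column $(1,v)$ for each vertex $v$.

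**Example 1:** The vertex matrix of the regular octahedron has three vanishing $4\times4$ minors, so it is not Haar. It nevertheless satisfies (i). The vertex matrix of a square pyramid has only one vanishing maximal minor, but that minor belongs to a facet. Hence $\omega$ is discontinuous relative to $\Psi$ for some $b$ and $c$. ▲

Theorem 1 also covers perturbations that leave zero entries at zero. For these, the necessary and sufficient condition is that the rank of $A^*_J$ equal its term rank for every critical $J$, since term rank is the generic rank of a zero pattern.

## 4. The number of continuity classes

Let $\kappa(\mathcal A)$ be the least number of admissible sets whose union is $\mathcal A$. No regularity is required of these sets. Sorting by type shows that $\kappa(\mathcal A)$ is finite. This is wasteful, however, since the placement of zero columns alone produces $2^n$ types.

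Put $\mathcal A_0=\mathcal A$. Let $\mathcal A_{j+1}$ be the set of points of $\mathcal A_j$ at which the type is not locally constant relative to $\mathcal A_j$. Each $\mathcal A_j$ is closed in $\mathcal A$.

**Theorem 3:** For every $\mathcal A\subseteq\mathcal M$, the number $\kappa(\mathcal A)$ equals the number of indices $j\ge0$ with $\mathcal A_j\ne\emptyset$.

**Proof:** Let $S_1,\dots,S_r$ be admissible sets with union $\mathcal A$. We claim that each point of $\mathcal A_j$ lies in at least $j+1$ of the closures $\overline{S_i}$. This is clear for $j=0$.

Let $A\in\mathcal A_{j+1}$, say with $A\in S_1$. Apply Theorem 1 to $\mathcal A_j$. It gives a critical set $J$ of $A$ and a sequence $A^k\to A$ in $\mathcal A_j$ with

$$\operatorname{rank}A^k_J>\operatorname{rank}A_J .$$

Now apply Theorem 1 to $S_1$. It gives an open neighborhood $U$ of $A$ such that $\operatorname{rank}A'_J=\operatorname{rank}A_J$ for all $A'\in S_1\cap U$. Hence $\operatorname{rank}A'_J\le\operatorname{rank}A_J$ on $\overline{S_1}\cap U$. Shrink $U$ so that it meets only those closures that contain $A$.

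For large $k$ we have $A^k\in U\setminus\overline{S_1}$. By induction $A^k$ lies in $j+1$ of the other closures. These all contain $A$, as does $\overline{S_1}$, and the claim follows.

Thus at most $r$ of the sets $\mathcal A_j$ are non-empty. Conversely, the layers $\mathcal A_j\setminus\mathcal A_{j+1}$ then cover $\mathcal A$, and each is admissible by Theorem 1. ▲

Let $\nu(A)$ be the least value of $\kappa(U)$ over all neighborhoods $U$ of $A$ in $\mathcal M$. The sets $\mathcal M_j$ are closed, and $U_j=U\cap\mathcal M_j$ when $U$ is open. Theorem 3 therefore gives

$$\nu(A)=1+\max\{j\mid A\in\mathcal M_j\}.$$

Theorem 2 describes the matrices with $\nu=1$. The definition of $\mathcal M_j$ also yields the following rule:

$$\text{if }A^k\to A,\ \text{ no }A^k\text{ has the type of }A,\text{ and }\nu(A^k)\ge r\text{ for all }k,\text{ then }\nu(A)\ge r+1. \tag{$**$}$$

For upper bounds we use the fact that a non-empty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ [1, Proposition 2.8.13]. Suppose that a semialgebraic set $Z$ is divided into finitely many semialgebraic types. A point at which the type is not locally constant lies in $\overline S\setminus S$ for one of the types $S$. Hence the construction above gives semialgebraic sets with

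$$\dim Z_j\le\dim Z-j \tag{$***$}$$

whenever $Z_j\neq\emptyset$.

**Theorem 4:** $\kappa(\mathcal M)=\nu(0)=mn-\binom m2+1$.

**Proof:** Let $d=mn-\binom m2$. This is the number of positions $(i,j)$ with $i\le j$ in an $m\times n$ matrix.

The type of $A$ is determined by $A^TA$, which has the same kernel. By QR factorization, the set $Z=\{A^TA\mid A\in\mathcal M\}$ is the image of the upper trapezoidal matrices, so $\dim Z\le d$. By $(***)$, $Z$ splits into at most $d+1$ layers on which the type is locally constant. Their inverse images are admissible, and so $\kappa(\mathcal M)\le d+1$.

For the lower bound, order the $d$ positions row by row, from left to right. Let $\mathcal T_l$ consist of the matrices that are positive in the first $l$ positions and zero elsewhere.

Take $A\in\mathcal T_l$ with $l<d$, and let $(i,j)$ be the next position. Row $i$ is non-negative, so its zero set $J$ is a face. This face contains $1,\dots,i-1$ and $j$, and $\operatorname{rank}A_J\le i-1$. Placing any $\varepsilon>0$ in position $(i,j)$ gives a matrix of $\mathcal T_{l+1}$ in which those $i$ columns are independent. By $(*)$ it has a different type.

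Downward induction with $(**)$ now shows that $\nu\ge d-l+1$ on $\mathcal T_l$. In particular $\nu(0)\ge d+1$. ▲

The least number of pieces on which a function is continuous was studied by Ziegler [15] as a measure of discrete advice. He proved that exactly $n$ pieces are needed to find a non-zero kernel vector of a singular $n\times n$ matrix, and his lower bounds also use iterated perturbations. Repeated removal of the points of continuity is Hertling's notion of level [4], which in general only bounds the number of pieces from above [15, Proposition 8]. Pauly [9] classified bounded systems of linear inequalities up to continuous reducibility. In our setting the pieces depend on the matrix alone, and Theorem 3 shows that repeated removal is optimal for every family.

## 5. The number of classes near a given matrix

We now estimate $\nu(A)$ from the geometry of $\mathcal B(A)$. Suppose that $A$ has rank $m$. For each facet $J$ choose a normal $y_J$ such that $y_JA\ge0$ has zero set $J$. Put

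$$\rho(A)=\dim\operatorname{span}\{\,u\,y_J\mid J\text{ a facet},\ Au=0,\ u_j=0\text{ for }j\notin J\,\},$$

where $u\,y_J$ is an $n\times m$ matrix. To first order, the columns of a facet $J$ remain in a hyperplane under the perturbation $A+\varepsilon H$ exactly when $y_JHu=0$ for all these $u$. Thus $\rho(A)$ is the rank of the linearized coplanarity conditions.

Dependent conditions cannot in general be released one at a time. Moreover, a set of coplanar columns ceases to be a face if another column crosses its hyperplane. The next theorem shows that each independent condition nevertheless costs one class.

**Theorem 5:** If $A$ has rank $m$, then $\nu(A)\ge1+\rho(A)$.

**Proof:** We may assume that $A$ has a facet. We first choose a basis in each facet, in such a way that a single perturbation moves all the remaining columns inward.

Choose a matrix $\Delta$ whose columns lie in the interior of $\mathcal B(A)$. Require also that $y_J\Delta u\ne0$ whenever $J$ is a facet and $u$ is a non-zero kernel vector of minimal support contained in $J$. This excludes only finitely many hyperplanes.

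For a facet $J$, the polyhedron

$$\{w\mid wA_j\le y_J\Delta_j\ \text{ for all }j\in J\}$$

contains $0$. Let $w_J$ lie in one of its minimal non-empty faces, and let $B_J\subseteq J$ index the constraints active at $w_J$. The columns in $B_J$ have rank $m-1$. They are independent, since a minimal dependence $u$ among them would give $y_J\Delta u=w_JAu=0$.

For $A'$ near $A$, cofactors give a non-zero row vector $y_J(A')$, smooth in $A'$, with $y_J(A')A'_{B_J}=0$ and $y_J(A)=y_J$. Define

$$g_{Jj}(A')=y_J(A')A'_j\qquad(j\in J\setminus B_J).$$

These functions vanish at $A$. Let $u^{Jj}$ be the vector of $\ker A$ that is supported on $B_J\cup\{j\}$ and has $j$th entry $1$. Then $g_{Jj}(A')=y_J(A')A'u^{Jj}$, and hence

$$Dg_{Jj}(A)H=y_JHu^{Jj}.$$

For fixed $J$, the $u^{Jj}$ form a basis of the kernel vectors supported on $J$. The gradients of the $g_{Jj}$ at $A$ therefore have rank $\rho(A)$. Furthermore,

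$$Dg_{Jj}(A)\Delta=(y_J\Delta-w_JA)u^{Jj}=y_J\Delta_j-w_JA_j>0 .$$

Choose an open neighborhood $U$ of $A$ on which the columns of each $B_J$ stay independent, $y_J(A')A'_j>0$ for $j\notin J$, and all $Dg_{Jj}(A')\Delta>0$. We prove the following statement by induction on $r$.

*Let $A'\in U$ satisfy $g_{Jj}(A')\ge0$ for all $J,j$. If the gradients at $A'$ of the functions that vanish there have rank at least $r$, then $\nu(A')\ge r+1$.*

The case $r=0$ is trivial. For $r\ge1$, apply Lemma 2 of the Appendix to the functions that vanish at $A'$. It gives $A^k\to A'$ such that each $A^k$ satisfies the hypothesis with $r-1$, and some $g_{Jj}$ that vanishes at $A'$ is positive at $A^k$.

For this $J$, the set

$$J'=B_J\cup\{i\in J\setminus B_J\mid g_{Ji}(A')=0\}$$

is the zero set of the non-negative vector $y_J(A')A'$. It is therefore a face of $A'$ of rank $m-1$. But $A^k_{J'}$ has rank $m$, because $g_{Jj}(A^k)\ne0$. By $(*)$ the types of $A^k$ and $A'$ differ, and $(**)$ completes the induction.

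Taking $A'=A$ proves the theorem. ▲

Call the set of all matrices of one type a *realization space*. Call a matrix of rank $m$ *indecomposable* if its columns cannot be split into two non-empty sets whose ranks add up to $m$.

**Theorem 6:**

(a) Every realization space $\mathcal R$ has a dense, relatively open subset on which
$$\nu(A)\le1+mn-\dim_A\mathcal R,$$
where $\dim_A$ denotes local dimension at $A$.

(b) If $A$ has rank $m$ and is indecomposable, then $\nu(A)\le1+(m-1)(n-m-1)$.

**Proof:** (a) The function $\nu$ is upper semi-continuous and takes finitely many values. It is therefore locally constant on a dense open subset of $\mathcal R$. If $A$ lies in this subset and $\nu(A)=j+1$, then a neighborhood of $A$ in $\mathcal R$ is contained in $\mathcal M_j$. By $(***)$, $\dim_A\mathcal R\le mn-j$.

(b) Consider the maps $A\mapsto LAD^{-1}$, with $L$ invertible and $D$ positive diagonal. They are homeomorphisms of $\mathcal M$ that preserve type, so they preserve each $\mathcal M_j$.

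An indecomposable matrix has no zero column. If $LA=AD$, every column is thus an eigenvector of $L$. Eigenspaces are independent, so indecomposability forces $L$ and $D$ to be the same scalar. The orbit of $A$ consequently has dimension $m^2+n-1$. If $A\in\mathcal M_j$, then $(***)$ gives

$$j\le mn-(m^2+n-1)=(m-1)(n-m-1).\qquad▲$$

**Theorem 7:**

(a) If $A$ is the vertex matrix of a 3-polytope with $n$ vertices and $f_1$ edges, then
$$\nu(A)=3n-5-f_1 .$$

(b) If $A$ is the vertex matrix of a simple polytope of dimension $m-1\ge2$ with $n$ vertices and $f$ facets, then
$$\nu(A)\ge1+(m-1)(n-f).$$
Equality holds on a dense, relatively open subset of the realization space of $A$.

(c) If $A$ is the matrix of the $p\times q$ transportation problem with one redundant equation deleted, and $p,q\ge2$, then
$$\nu(A)=1+(p+q-2)(pq-p-q).$$
No indecomposable matrix of full row rank and the same size has a larger value.

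**Proof:** Let $e=\sum_J(|J|-m+1)$, summed over the facets. This is the number of functions $g_{Jj}$. We first show that $\rho(A)=e$ in (a) and (b).

Suppose that $\sum_Ju^Jy_J=0$, where each $u^J\in\ker A$ is supported on $J$. Then $\sum_Ju^J_jy_J=0$ for each $j$. In a simple polytope the normals of the facets at a vertex are independent, so all $u^J$ vanish.

For a 3-polytope, join $j$ to $J$ whenever $u^J_j\neq0$. This gives a simple planar bipartite graph. Any three columns of $A$ are independent, and so are any three facet normals. Hence every non-isolated node has degree at least four. Euler's formula then shows that the graph has no edges, so again all $u^J$ vanish.

(a) Euler's formula gives $e=3n-6-f_1$, and Theorem 5 supplies the lower bound.

For the upper bound, note that a face with independent columns remains a face under small perturbations. So for $A'$ near $A$, the cone $\mathcal B(A')$ is again a cone over a 3-polytope with the same $n$ labelled vertices, and it retains all the old edges. If it has no new edge, it has the same faces, because the graph of a 3-polytope determines its faces [13], [14, Lecture 4]. The only dual face is $\emptyset$ throughout.

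A change of type near $A$ therefore lowers the non-negative integer $3n-6-f_1$. The same reasoning applies at $A'$. By induction on $j$, membership in $\mathcal M_j$ implies $3n-6-f_1\ge j$.

(b) Here $e=(m-1)(n-f)$, and Theorem 5 gives $\nu(A)\ge1+e$.

Since $\rho(A)=e$, the common zeros of the $g_{Jj}$ form a manifold of codimension $e$ near $A$. On this manifold $y_J(A')A'_J=0$ for every facet $J$ of $A$. A face $I$ of $A$ of rank $s$ lies in $m-s$ facets with independent normals, so $\operatorname{rank}A'_I=s$ for $A'$ near $A$ on the manifold. The only dual face of $A$ is $\emptyset$. By Theorem 1, the manifold lies locally in the realization space $\mathcal R$, and hence $\dim_A\mathcal R\ge mn-e$.

Every matrix in $\mathcal R$ is a vertex matrix of such a polytope up to the maps used in Theorem 6(b). These conclusions therefore hold throughout $\mathcal R$, and Theorem 6(a) gives equality on a dense open subset.

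(c) Here $m=p+q-1$ and $n=pq$. Up to row operations, $A$ is the vertex matrix of a product of simplices of dimensions $p-1$ and $q-1$. This polytope is simple and has $m+1$ facets, so (b) gives $\nu(A)\ge1+(m-1)(n-m-1)$. The column matroid is the cycle matroid of the 2-connected graph $K_{p,q}$, so $A$ is indecomposable. Theorem 6(b) gives the reverse inequality and the final assertion. ▲

The count $e$, and the independence of the coplanarity conditions for 3-polytopes and simple polytopes, belong to the classical Legendre–Steinitz theory of realization spaces; see Rastanawi, Sinn and Ziegler [10] and Grünbaum [3]. The contribution of Theorems 5–7 is the link between these quantities and the discontinuity of the optimal value.

**Example 2:** The $2\times3$ transportation matrix corresponds to a triangular prism, and (a) and (c) both give $\nu=4$. Every combinatorial 3-cube has $\nu=7$. Every neighborhood of the $10\times10$ transportation matrix, with one equation deleted, requires at least $1441$ admissible families, and sufficiently small neighborhoods require exactly that many. ▲

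## 6. Summary

A family of matrices is admissible exactly when its type is locally constant. For any family, repeatedly removing the points at which the type is locally constant produces a smallest admissible cover. Table 1 lists the resulting values. All neighborhoods are taken in $\mathcal M$ and are sufficiently small.

| Set of matrices | Least number of admissible families |
|---|---|
| all $m\times n$ matrices, $m\le n$ | $mn-\binom m2+1$ |
| near a matrix satisfying (i) or (ii) of Theorem 2 | $1$ |
| near any 3-polytope with $n$ vertices and $f_1$ edges | $3n-5-f_1$ |
| near a generic realization of a simple $(m-1)$-polytope with $n$ vertices and $f$ facets | $1+(m-1)(n-f)$ |
| near the $p\times q$ transportation matrix of full row rank, $p,q\ge2$ | $1+(p+q-2)(pq-p-q)$ |

Table 1. Numbers of continuity classes for problems in standard form

For an arbitrary matrix, Theorem 3 determines $\nu$ recursively, but we have no closed formula. In particular, we do not claim that the bounds of Theorems 5 and 6 always meet.

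## Appendix

The first lemma treats the primal and dual constraints together. Here $M_i$ and $M_T$ denote a row and a row submatrix. Fix a set $E$ of row indices, and put

$$P(M,r)=\{z\mid M_iz=r_i\ (i\in E),\ \ M_iz\ge r_i\ (i\notin E)\}.$$

Call $T\supseteq E$ *tight* for $M$ if some row vector $\lambda$ with $\lambda M=0$ is positive on $T\setminus E$ and zero off $T$.

The *equality set* of a non-empty $P(M,r)$ is the set of rows that hold with equality throughout it. By linear programming duality, every equality set is tight. Conversely, let $r(T)$ be $0$ on $T$ and $-1$ elsewhere. Then $0\in P(M,r(T))$. If $T$ is tight, this polyhedron has equality set $T$, and its affine hull is $\ker M_T$.

**Lemma 1:** Let $M^*$ belong to a family $\mathcal N$ of matrices. The following are equivalent.

(a) Whenever $M^k\to M^*$ in $\mathcal N$, $r^k\to r$ and $P(M^k,r^k)\ne\emptyset$, every point of $P(M^*,r)$ is a limit of points $z^k\in P(M^k,r^k)$.

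(b) Every $M\in\mathcal N$ near $M^*$ has the same tight sets as $M^*$, with the same ranks.

(c) Every $M\in\mathcal N$ near $M^*$ satisfies $\operatorname{rank}M_T=\operatorname{rank}M^*_T$ for all tight sets $T$ of $M^*$.

**Proof:** (a) ⇒ (b). First let $T$ be tight for every member of a sequence $M^k\to M^*$ in $\mathcal N$. Then $M^k_Tz=0$ on $P(M^k,r(T))$. By (a), $M^*_Tz=0$ on $P(M^*,r(T))$. So $T$ is the equality set of that polyhedron and is tight for $M^*$.

Affinely independent points remain so under small perturbations. Hence (a) also gives $\dim\ker M^*_T\le\dim\ker M^k_T$ for large $k$. Rank is lower semi-continuous, so the ranks are eventually equal.

Next suppose that $T$ is tight for $M^*$, with multiplier $\lambda$, but is tight for no member of a sequence $M^k\to M^*$ in $\mathcal N$. The equality set of $P(M^k,r(T))$ is then a proper subset of $T$. After passing to a subsequence, it omits a fixed $i\in T\setminus E$.

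Choose $\delta>0$ such that, for all $k$, the constraints outside $T$ hold whenever $\|z\|\le\delta$. Put

$$\theta_k=\max\{M^k_iz\mid z\in P(M^k,r(T)),\ \|z\|\le\delta\}.$$

Then $\theta_k>0$, and $\lambda_i\theta_k\le\delta\|\lambda M^k\|\to0$. Let $r^k$ be obtained from $r(T)$ by raising its $i$th entry to $\theta_k$. The set $P(M^k,r^k)$ is non-empty. It has no point of norm less than $\delta$, since scaling such a point up would contradict the definition of $\theta_k$. Thus $0\in P(M^*,r(T))$ cannot be approximated, contrary to (a).

As there are only finitely many sets $T$, (b) follows.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). This implication is essentially in [2]; we include a proof. Let $T$ be the equality set of $P(M^*,r)$. It suffices to approximate the points $z$ at which all the other constraints are strict, since these are dense.

Let $v^k$ be the vector of least Euclidean norm such that $z+v^k$ satisfies the rows in $T$ of the $k$th system. It is orthogonal to $\ker M^k_T$.

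Suppose that $v^k\not\to0$. Along a subsequence, $\|v^k\|$ is bounded away from zero and $v^k/\|v^k\|\to v$. Since $r^k_T-M^k_Tz\to0$, we obtain $M^*_Tv\ge0$, with equality on $E$. Tightness of $T$ then gives $M^*_Tv=0$. By (c), $\ker M^k_T\to\ker M^*_T$, so $v$ is also orthogonal to $\ker M^*_T$. This is impossible for a unit vector.

Hence $v^k\to0$, and $z+v^k\in P(M^k,r^k)$ for large $k$. ▲

To complete the proof of Theorem 1, we apply the lemma twice.

For the primal, take $M=\binom AI$, with $E$ indexing the rows of $A$. The tight sets consist of $E$ together with the identity rows outside a face $J$. The rank of such a set is $n-|J|+\operatorname{rank}A_J$. Moreover,

$$P\big(M,(b,l)\big)=l+F(A,\,b-Al),$$

and $(A,b,0)\in\Psi$ whenever $F(A,b)\ne\emptyset$. Hence (a) is equivalent to the assertion about $F$ in (2).

For the dual, take $M=-A^T$ and $E=\emptyset$. The tight sets are the dual faces. Since $(A,0,c)\in\Psi$ whenever $G(A,c)\neq\emptyset$, condition (a) is the assertion about $G$ in (2).

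Now (c) ⇒ (a) gives (4) ⇒ (2), and (a) ⇒ (b) gives (2) ⇒ (3).

The second lemma says that a curved corner has something resembling an edge, even if its defining functions are dependent.

**Lemma 2:** Let $g_1,\dots,g_s$ be $C^1$ functions that vanish at $0\in\mathbb R^N$, and let their gradients there have rank $r\ge1$. Suppose that $Dg_i(0)\Delta>0$ for some $\Delta$ and all $i$. Then there are points $z^k\to0$ at each of which

- all $g_i$ are non-negative,
- some $g_i$ is positive, and
- the gradients of the $g_i$ that vanish have rank at least $r-1$.

**Proof:** For $r=1$, take small positive multiples of $\Delta$. Now let $r\ge2$. Restrict the functions to the span $V$ of the gradients at $0$, and replace $\Delta$ by its orthogonal projection onto $V$.

Put $\ell_i=Dg_i(0)$, $\ell=\sum_i\ell_i$ and $H=\{z\in V\mid\ell z=1\}$. Scale $\Delta$ so that $\Delta\in H$. The $\ell_i$ span the dual of $V$, so the set

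$$Q=\{z\in H\mid\ell_iz\ge0\text{ for all }i\}$$

is compact. Let $K$ be a closed ball in $H$ that contains $Q$ in its interior. Choose a linear form $\varphi$ on $V$ that does not lie in the span of $\ell$ and any collection of the $\ell_i$ of rank at most $r-2$. This excludes finitely many proper subspaces.

As $\varepsilon\downarrow0$, the functions $g_i^\varepsilon(z)=g_i(\varepsilon z)/\varepsilon$ converge to $\ell_i$, with their first derivatives, uniformly on $K$. For small $\varepsilon$, the compact set

$$Q_\varepsilon=\{z\in K\mid g_i^\varepsilon(z)\ge0\text{ for all }i\}$$

therefore contains $\Delta$ and misses the boundary of $K$. Let $z_\varepsilon$ minimize $\varphi$ on $Q_\varepsilon$. Along a sequence $\varepsilon\downarrow0$, we may assume that the set $I$ of active constraints is fixed and that $z_\varepsilon\to\bar z$. Then $\ell_i\bar z=0$ for $i\in I$.

Apply the Fritz John conditions in $H$ and pass to a limit. We obtain

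$$\mu_0\varphi=\sum_{i\in I}\mu_i\ell_i+\beta\ell,\qquad \mu_0,\mu_i\ge0,\qquad \mu_0+\sum_{i\in I}\mu_i=1 .$$

If $\mu_0=0$, evaluation at $\Delta-\bar z$ gives $0=\sum_{i\in I}\mu_i\ell_i\Delta>0$, which is absurd. Hence $\mu_0>0$, and by the choice of $\varphi$ the forms $\ell_i$, $i\in I$, have rank at least $r-1$.

The gradients of these $g_i$ at $\varepsilon z_\varepsilon$ then also have rank at least $r-1$ for small $\varepsilon$. Finally, $\sum_ig_i^\varepsilon(z_\varepsilon)\to\ell\bar z=1$, so some $g_i$ is positive at $\varepsilon z_\varepsilon$. These points have the required properties. ▲
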